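# Knowledge Capacity Scaling Laws in the Number of Exposures: The Price of Not Knowing When Training Stops

Claude

*Autonomous unpublished manuscript*

## Abstract

A model with $B$ bits of state can store at most $B$ bits of knowledge. We ask how fast training can approach this limit, as a function of the number $E$ of exposures per fact, when those $B$ bits are all that the training algorithm can remember. For random (name, value) facts sampled with replacement, and over all architectures and training algorithms, we prove that there are two different scaling laws. **If $E$ is known in advance, the smallest achievable unused fraction of the capacity is $e^{-\Theta(E)}$. If one run must be good whenever it is stopped, it is $1/E$, up to logarithmic factors.**

We also prove the following.

- A model near capacity is nearly frozen. If it wastes a fraction $\delta$ of its bits, its next checkpoint either wastes much more or contains only $O(B\delta\log(1/\delta))$ new bits.
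- If the data exactly fit the model, the losses of the checkpoints of every run have an infinite sum.
- Extra training state of any constant fraction of the model size restores exponential convergence at all stopping times.

# 1 Introduction

Knowledge capacity scaling laws compare the size of a model with the number of bits of facts it can recall. Allen-Zhu and Li [1] measure 1 bit per parameter after 100 exposures of each fact, and 2 bits after 1000. The latter survives quantization to int8, where the absolute limit is 8 bits per parameter. Morris et al. [12] report about 3.6 bits per parameter under a different measure.

The limit proved in [1] treats the weights as an arbitrary function of the whole dataset, so exposures play no role in it. A training algorithm, however, sees the facts a few at a time. If it works in place, the same bits must hold both the knowledge acquired so far and everything needed to acquire the rest. *How many exposures does it take to fill them? And can a nearly full model simply be trained for longer?*

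**Capacity deficit.** We measure knowledge by the value term of the bit complexity bound in [1]. The *deficit* $\delta(E)$ is the fraction of the $B$ bits not converted into knowledge after $E$ exposures, in the limit of large models.

*Example.* An int8 model trained in place has capacity ratio $8(1-\delta(E))$. If the data contain exactly $B$ bits, then $\delta(E)$ is the cross-entropy loss on values, normalized to equal 1 for uniform guessing.

**Earlier work.** Storing values without their names is the *retrieval* problem. Given all $N$ facts at once, linear algebra solves it with $o(N)$ wasted bits [3, 13]. An exact structure that must accept insertions wastes $\Omega(N)$ bits [8]; Lovett and Porat [9] had proved such a bound for filters. For updates of long values, the optimal waste is now known to be $N\log_2 e\pm o(N)$ [6]. In these problems, each operation must take effect when it is issued. A learner may instead ignore or forget a fact and wait for it to return. This makes the waste vanish as $E$ grows, and we show that a constraint on the *whole learning curve* takes its place.

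Rate-distortion analyses of factual memory, such as [5], concern the stored model and do not restrict training. The tension between stability and plasticity is well studied for streams of new information [4, 7]. Our dataset never changes and may fit in the model. Finally, an unknown horizon is known to cost a polynomial factor for gradient descent with preset stepsizes [15]. Our separation is exponential and applies to every algorithm. We know of no earlier bound of this kind for memorization.

**Our results.**

- SECTION 3: LEARNING CURVE LOWER BOUND. We prove an inequality satisfied by every training run, at every model size and data size.
- SECTION 4: HOW A KNOWN HORIZON AFFECTS CAPACITY.
  - RESULT 1: The optimal deficit is $e^{-\Theta(E)}$.
- SECTION 5: HOW AN UNKNOWN HORIZON AFFECTS CAPACITY.
  - RESULT 2+3: One run achieves $O(1/E)$ at all times. No run achieves $1/(E\ln^3E)$ at all large times.
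  - RESULT 4: Extending an exponentially converged run to a much later, exponentially converged checkpoint forces the deficit back up in between.
- SECTION 6: HOW EXTRA TRAINING STATE AFFECTS CAPACITY.
  - RESULT 5: With $\sigma B$ uncounted bits, one run achieves $O(e^{-c\sigma E})$ at all times.

*Remark* 1.1 (scope). These are laws for the approach to the information-theoretic limit. The runs in [1] carry AdamW state and stay far from that limit, and we do not claim to explain their constant 2. We count value bits only, and we do not treat shuffled epochs. Our learners are explicit algorithms, not gradient descent on a transformer.

# 2 Preliminaries

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are absolute in all proofs. In informal statements, the value length $v$ is fixed.

## 2.1 Knowledge and Exposures

The data $X=(X_1,\dots,X_N)$ consist of independent facts $X_i=(n_i,y_i)$, drawn from the uniform distribution $\mu$ on $[0,1)\times\{0,1\}^v$. Here $n_i$ is the name and $y_i$ is the value. This is the bioD data of [1] with one attribute, one chunk, a known set of $D=2^v$ values, and an infinite pool of candidate names.

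Each fact is shown at the points of its own rate-one Poisson process. The collection $S$ of these processes is the *schedule*, and it is independent of $X$. *Round* $t$ is the time interval $(t-1,t]$. Thus facts are sampled with replacement, and after $E$ rounds each has had $E$ exposures on average.

## 2.2 Models and Training

**Definition 2.1** (learner). A learner has a state in $\{0,1\}^B$, initially fixed. Whenever a fact is shown, it replaces the state by a function of the state and that fact. It may also apply a function to the state at the end of each round. The *checkpoint* $W_t$ is the state after round $t$, and it determines a predictor $q_{t,W_t}(y\mid n)$. All these functions are arbitrary. They may depend on $N,B,v$, the round number, and a free random seed.

**Definition 2.2** (deficit). The knowledge and the deficit after round $t$ are
$$K_t=\mathbb E\sum_{i=1}^N\log_2\big(2^v q_{t,W_t}(y_i\mid n_i)\big),\qquad \delta_t=1-\frac{K_t}{B}.$$
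For a family of learners indexed by $B$, with $v$ fixed and $N=N(B)$ arbitrary, the *learning curve* is $\delta(E)=\limsup_{B\to\infty}\delta_E$.

In the notation of [1], $K_t=N\log_2(D/e^{\mathbb E\,\mathbf{loss}_{value}})$, and the bit complexity bound says that $\delta_t\ge0$.

# 3 Learning Curve Lower Bound

Let $g(x)=x(1+\ln(1/x))$ on $[0,1]$, and let $g(x)=1$ for $x\ge1$. This function is continuous, nondecreasing, concave and subadditive.

**Theorem 3.1** (a full model is frozen). *For every deterministic learner and every $t$,*
$$H(W_{t+1}\mid W_t)\le Cv\,\big(g(\delta_t)+g(\delta_{t+1})\big)\,B .$$

**Theorem 3.2** (learning curve lower bound). *For every learner, all $N,B,v\ge 1$, and all rounds $t\le u$,*
$$v\sum_{r=t}^{u}g(\delta_r)+e^{t}\Big(\delta_u+\frac1B\Big)\ \ge\ \frac cv. \tag{3.1}$$
*If $Nv\le B$, the first term can be replaced by $\sum_{r=t}^u\delta_r$.*

In words, to reach a deficit well below $e^{-t}$, a run must incur a fixed amount of cumulative deficit from round $t$ onward. That amount does not shrink as $t$ grows, and training more slowly does not reduce it.

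*Remark* 3.3 (why "all $N$"). The theorem covers models that are much smaller than their data and know each fact only partially. It therefore applies to the *peak* capacity ratio over data sizes.

*Remark* 3.4 (large batches). The proof allows the learner to see a whole round at once, with unlimited working memory during the round.

*Remark* 3.5 (finite models). For finite $B$, inequality (3.1) is informative when $t\le\ln(B/v)-C$. The later round $u$ is unrestricted.

**Proof difficulties.** The plan is to show that a good predictor moves little in one round, but must move far to absorb the facts it has not yet seen. First, the state could hold a hash of the data, so that all facts become dependent given the checkpoint. Second, the facts still unseen at round $t$ are only an $e^{-t}$ fraction, possibly far smaller than $\delta_t$. Third, adding up the movements by the triangle inequality for Hellinger distance gives only $\sum\sqrt{\delta_r}$. Theorem 3.1 lets us add entropies instead. The proofs are in Appendix B.

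# 4 Known Horizon vs Scaling Law

> **Result 1.** Suppose $Nv\ge B$.
>
> (a) For each $E$, some learner has $\delta(E)\le Ce^{-cE}$.
>
> (b) Every learner has $\delta(E)\ge ce^{-E}/v$ for every $E$.

Thus $\Theta(\log(1/\delta))$ exposures are necessary and sufficient to fill all but a fraction $\delta$ of the memory. Up to a constant factor, this is the time needed just to see all but a fraction $\delta$ of the facts.

The obvious strategy compresses the facts one group at a time, using the unfilled memory as workspace. It slows down as the workspace shrinks. Our learner computes the final weights of each group and then *erases one sixteenth of them*. This keeps the workspace large until every group is solved. The erased weights are then relearned quickly, because the remaining weights and one round of data determine them.

Part (a) is proved in Appendix A.3, and part (b) follows from Lemma B.3.

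# 5 Unknown Horizon vs Scaling Law

Result 1(a) uses a different run for each $E$. No single run comes close to it at all times.

> **Result 2.** For every learner and every choice of data sizes $N(B)$,
> $$\sum_E g(\delta(E))=\infty .$$
> In particular, $\delta(E)>1/(E\ln^3E)$ for infinitely many $E$. If $Nv\le B$, then $\sum_E\delta(E)=\infty$.

*Proof.* Let $B\to\infty$ in (3.1). If the series converged, we could choose $t$ so that the first term is below $c/(2v)$ for every $u$. We could then choose $u$ with $e^t\delta(u)<c/(2v)$, a contradiction. The case $Nv\le B$ is the same. Finally, $\sum_E g(1/(E\ln^3E))$ converges. ∎

> **Result 3.** Suppose $Nv\ge B$. There is a single learner with $\delta(E)\le C/E$ for all $E\ge1$.

Together, Results 2 and 3 show that **the optimal exponent for a single run is exactly 1**. The learner of Result 3 reserves a fraction $\Theta(1/E)$ of its memory as workspace, and uses it to rebuild the rest again and again at increasing precision. See Appendix A.4.

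## 5.1 Continuing a Finished Run

> **Result 4.** Fix $a\in(0,1]$ and $v$, and let $E$ be sufficiently large. If $\delta(E)\le e^{-aE}$, then some round $r$ with $\lfloor aE/2\rfloor\le r\le E$ has $\delta(r)\ge c/(v^2E\ln E)$.

*Proof.* Apply (3.1) with $t=\lfloor aE/2\rfloor$ and $u=E$, and let $B\to\infty$. The second term is at most $e^{-aE/2}$. So some $r$ has $g(\delta(r))\ge c/(v^2E)$, which gives the claim for large $E$. ∎

Suppose the run was already exponentially close to capacity at round $\lfloor aE/2\rfloor$. Then its deficit must **rise by an exponential factor** on the way to the better checkpoint.

# 6 Extra Training State vs Scaling Law

Now give the learner $\sigma B$ further bits, where $0<\sigma\le1$. The predictor cannot read them, and the deficit is still measured against $B$.

> **Result 5.** Suppose $Nv\ge B$. There is a single such learner with $\delta(E)\le Ce^{-c\sigma E}$ for all $E$.

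The proof is in Appendix A.4. The law for a single run is therefore polynomial at $\sigma=0$ and exponential at every $\sigma>0$. This is consistent with the success of horizon-free pretraining by weight averaging [10], which keeps an additional copy of the weights.

# 7 Conclusion

The best capacity attainable after $E$ exposures approaches the information-theoretic limit exponentially fast, but no single in-place run follows that curve. Along one run, the optimal power law is $1/E$. A logarithmic gap remains: we have not determined whether $\delta(E)=o(1/E)$ is possible, and we conjecture that it is not.

# Appendix

# A More on the Learners

Give fact $i$ the *position* $Nn_i$. We ignore facts at positions beyond $\lfloor B/v\rfloor$ and predict uniformly on them. We run one learner, with $\lfloor B/v\rfloor$ bits, for each bit of the value. Knowledge adds over these learners, so we may assume that $v=1$ and that the relevant positions are $[0,B)$.

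Let $s=2^\ell$ with $\ell\ge4$. A *bucket* is an interval $[js,(j+1)s)$ of positions, and it owns the corresponding $s$ memory bits. The parameter $s$ never depends on $B$. As $B\to\infty$, the facts in a bucket converge to a Poisson process with mean count $s$, and the second moment of the count stays bounded. We therefore compute per-bucket expectations in this limit. For fixed $E$, buckets that straddle a boundary in the constructions below occupy $o(B)$ bits, and we skip them.

The relative position of a fact in its bucket is a string of independent fair bits, called its *address*. The first $\ell$ bits form its *cell*, and the first $3\ell$ form its *fingerprint*. Its *record* is its fingerprint together with its value. Fingerprints in a bucket are distinct except with probability at most $1/s$.

If $k$ is the number of facts in the bucket, then every event $\mathcal A$ satisfies
$$\mathbb E[k\mathbf 1_{\mathcal A}]\le s\Pr[\mathcal A]+\mathbb E|k-s|\le s\Pr[\mathcal A]+\sqrt s. \tag{A.1}$$

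## A.1 Gathering a Bucket

Holding all records until the last fact appears would take $\Theta(s\ell)$ bits for $\Theta(\ell)$ rounds. The next lemma saves a factor $\ell$. It combines tree splitting, as in [2], with algebraic sketches of the kind used in set reconciliation [11].

**Lemma A.1.** *There is a routine that runs for $O(\ell)$ rounds and uses at most $m_r$ bits in its $r$-th round, where the $m_r$ are deterministic and $\sum_rm_r=O(s\ell)$. With probability $1-O(1/s)$, it outputs the records of all facts in the bucket.*

*Proof.* **Separating the facts.** Maintain a binary tree of address prefixes, initially just the root. In round $r$, each leaf records which values of address bit $3\ell+r$ occur among the shown facts below it. At the end of the round, split every leaf of depth less than $3\ell$ that saw both values. Stop splitting if there are $3s$ internal nodes. This takes $O(s)$ bits.

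Call a prefix *crowded* if at least two facts have it. Only crowded prefixes are split. The number of crowded prefixes of length $d$ is binomial, with mean at most $\min(2^d,s^22^{-d-1})$. These means sum to at most $2s$, and the standard deviations sum to $O(\sqrt s)$. By Chebyshev's inequality, there are fewer than $3s$ crowded prefixes with probability $1-O(1/s)$.

Condition on distinct fingerprints with this property. Each round uses a fresh address bit. So, whatever happened earlier, a crowded leaf is split with probability at least $(1-1/e)^2/2>1/6$. A fact is alone in its leaf after at most $3\ell$ splits. By a Chernoff bound, this happens within $C\ell$ rounds except with probability $s^{-2}$. A union bound shows that all facts are separated with probability $1-O(1/s)$. Keep the tree fixed from now on.

**Sketching the records.** Regard records as elements of the field of size $2^{3\ell+1}$, and assign distinct field elements $\alpha_\lambda$ to the leaves $\lambda$. Let $2^J$ be the least power of two that is at least $2\ell$. Run consecutive windows $j=J,J-1,\dots,0$, where window $j$ lasts $2^j$ rounds. Put
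$$k_0=3s+1,\qquad k_j=\lceil 6s\exp(-2^{j-1})\rceil+2\ell\quad(j\ge1).$$
In window $j$, keep one bit per leaf saying whether it has been hit, and keep $k_j$ running sums. When leaf $\lambda$ is first hit, by a record $\rho$, add $\rho\alpha_\lambda^{i}$ to sum number $i$, for $0\le i<k_j$. Retain all of this until the routine ends.

By invertibility of Vandermonde matrices, the sums determine any $k_j$ of the records seen in window $j$, given the others. Hence window 0 can be decoded.

Suppose window $j-1$ has been decoded. The unknown records of window $j$ belong to facts absent from window $j-1$. The number of such facts is Poisson with mean $s\exp(-2^{j-1})\le k_j/6$. It exceeds $k_j$ with probability at most $2^{-k_j}\le s^{-2}$. So all windows can be decoded except with probability $Js^{-2}$. Window $J$ contains every fact except with probability $se^{-2\ell}\le1/s$.

**Cost.** The tree contributes $O(s\ell)$ to $\sum_r m_r$. The data of window $j$ are kept for fewer than $2^{j+1}$ rounds, so the windows contribute
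$$\sum_{j\le J}2^{j+1}\cdot O(s+\ell k_j)=O(s\ell+\ell^3)=O(s\ell).\qquad∎$$

**Staggering.** To gather a fraction $f$ of all buckets, start equally many routines, up to rounding, in each of $T$ consecutive rounds. All finish within $T+O(\ell)$ rounds. At any time there is at most one group at each step of the routine. So the workspace in use is at most
$$C_0\,fB\ell/T+o(B) \tag{A.2}$$
for a fixed absolute constant $C_0$.

## A.2 Storing and Relearning a Bucket

We store values as the solution of a random linear system, following [3, 13]. We arrange that later data can replace part of the solution, in the spirit of Slepian and Wolf [14].

Split the bucket's bits into $w\in\mathbb F_2^{15s/16}$ and $z\in\mathbb F_2^{s/16}$. The seed assigns independent uniform vectors $a(\cdot)\in\mathbb F_2^{15s/16}$ to fingerprints and $a'(\cdot)\in\mathbb F_2^{s/16}$ to cells. The bucket's *answer* to a name is
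$$\langle a(\text{fingerprint}),w\rangle+\langle a'(\text{cell}),z\rangle .$$

**Lemma A.2.** *(i) From the records one can compute $(w,z)$ whose expected number of wrong answers on the bucket's facts is $O(\sqrt s)$.*

*(ii) Given $w$, one further round and $2s$ bits of workspace suffice to recover $z$ with probability $1-O(s^{-1/2})$.*

*Proof.* Call a set of cells *good* if, for every $z\neq0$, we have $\langle a'(\cdot),z\rangle=1$ on more than $s/50$ of them. By Hoeffding's inequality and a union bound, a fixed set of at least $0.4s$ cells fails to be good with probability at most $2^{s/16}e^{-0.162s}\le e^{-s/10}$.

In a given round, the cells are hit independently, each with probability $1-\exp(-(1-1/e))>0.46$, and independently of $a'$. So the hit cells are good except with probability $e^{-\Omega(s)}$. The same then holds for the larger set of occupied cells.

(i) Condition on the $k$ facts and on $a'$. Assume that the fingerprints are distinct and the occupied cells are good. The matrix of the facts' $a'$-vectors then has full column rank, so its left kernel has $2^{k-s/16}$ elements. Each nonzero element also annihilates the matrix of $a$-vectors with probability $2^{-15s/16}$.

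Thus the dimension $d$ of the left kernel of the whole system satisfies $\mathbb E2^d\le1+2^{k-s}$. By Jensen's inequality, $\mathbb Ed\le1+|k-s|$. Solving a maximal independent set of equations leaves at most $d$ wrong answers. Average over $k$, and use (A.1) for the excluded event.

(ii) For each cell, record $y-\langle a(\text{fingerprint}),w\rangle$ for the first fact shown in it, or record that none was shown. By (i) and Markov's inequality, with probability $1-O(s^{-1/2})$ at most $s/100$ recorded bits differ from $\langle a'(\text{cell}),z\rangle$. If the hit cells are good, no other $z$ has this property. ∎

A bucket is *built* once $(w,z)$ has been written into it. If a routine fails, it writes arbitrary bits. On a built bucket, the predictor gives the answer probability $1-s^{-1/2}$. Elsewhere it is uniform. Our timetables do not depend on the data, so the round number tells the predictor which buckets are built.

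By Lemmas A.1 and A.2 and by (A.1), a built bucket gives $O(\sqrt s)$ wrong answers in expectation. Its expected knowledge is therefore at least
$$s-O(\ell\sqrt s)\ \ge\ s\big(1-O(2^{-\ell/3})\big). \tag{A.3}$$

## A.3 Known Horizon

*Proof of Result 1(a).* In the first phase, use the $z$-parts of all buckets as workspace. They total $B/16-o(B)$ bits. Gather every bucket with $T=\lceil32C_0\ell\rceil$, which fits by (A.2). As each routine ends, compute $(w,z)$, write $w$, and discard $z$. This takes $O(\ell)$ rounds.

In the second phase, suppose $k$ buckets still lack their $z$. Their $z$-parts provide $ks/16$ bits of workspace. This suffices to apply Lemma A.2(ii) to $\lfloor k/32\rfloor$ of them in one round. Write the recovered vectors at the end of that round. After $32\ell$ rounds, the unbuilt fraction is at most $e^{-\ell}+o(1)$.

By (A.3), the deficit is now $O(2^{-\ell/3})$, and $O(\ell)$ rounds have passed. Take $\ell=\lfloor cE\rfloor$ and leave the state unchanged until round $E$. For bounded $E$, use the uniform predictor. ∎

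## A.4 Unknown Horizon

*Period* $p$ consists of rounds $2^p+1,\dots,2^{p+1}$. We rescale positions and memory locations to $[0,1)$.

*Proof of Result 3.* *Stage* $j$ consists of the periods $2^j\le p<2^{j+1}$, and it uses buckets with $\ell=12\cdot2^j$. Put $\theta_p=(48C_0+1)2^{-p}$. During period $p$, the workspace is $[1-\theta_p,1)$.

In period $p$ of stage $j$, gather and build all stage-$j$ buckets outside the workspace that lie in either of two intervals:

- the *slice* $[(p-2^j)2^{-j},\,(p-2^j+1)2^{-j})$;
- the newly released strip $[1-\theta_{p-1},\,1-\theta_p)$.

Use $T=2^{p-1}$. Begin at a constant stage $j_0$, large enough that from then on $\theta_{p-1}\le2^{-j}$ and each routine lasts at most $2^{p-1}$ rounds. All routines then finish within their period.

The fraction gathered in period $p$ is at most $2\cdot2^{-j}$. By (A.2), this needs at most $48C_0B2^{-p}+o(B)$ bits, which fits in the workspace. Each new bucket is a union of buckets of any earlier stage, so overwriting it damages nothing outside it.

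Let round $E$ lie in period $p$ of a stage $j>j_0$. Every position below $1-\theta_{p-1}$ was last built in stage $j-1$ or $j$. Indeed, consider the period of stage $j-1$ that handled its slice. If the position was then outside the workspace, it was built in that period. Otherwise it was built when its strip was later released. By (A.3),
$$\delta(E)\le\theta_{p-1}+O\big(2^{-4\cdot2^{j-1}}\big)=O(2^{-p})=O(1/E).$$
Until the end of stage $j_0$, use the uniform predictor. ∎

*Proof of Result 5.* Use the extra $\sigma B$ bits as workspace. In period $p$, rebuild every bucket with $\ell=\lfloor c\sigma2^p\rfloor$ and $T=2^{p-1}$, starting once $\ell\ge4$. For small $c$, this fits in the workspace by (A.2) and finishes within the period. Predict uniformly until the first such period ends, which takes $O(1/\sigma)$ rounds. Afterwards, every position was last built in the current period or the previous one. Apply (A.3). ∎

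# B Proof of Theorems 3.1 and 3.2

We may fix the seed, because the left sides in Theorem 3.2 are concave in the deficits. All information quantities below are in nats. Put $b=B\ln2/N$.

Identify a predictor $q_w$ with the distribution on facts that draws a uniform name $n$ and then a value from $q_w(\cdot\mid n)$. Its density with respect to $\mu$ is $L_w(n,y)=2^vq_w(y\mid n)\in[0,2^v]$. A state $W$ has deficit $\delta$ exactly when
$$\mathbb E\sum_i\ln L_W(X_i)=(1-\delta)Nb.$$
The learner does not see the indices $i$. Hence the facts, together with their Poisson processes, are exchangeable given the checkpoints.

Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The distance $h$ is a metric, it does not increase when the same channel is applied to both laws, and $h^2\le\min(\mathrm{KL},2\,\mathrm{TV})$. We write $\mathrm{law}(Y)\otimes q$ for the law of $Y$ followed by a fresh fact drawn from $q$, where $q$ may depend on $Y$. We will repeatedly use *superadditivity*: the KL divergence from a product measure is at least the sum of the divergences of the marginals.

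The key lemma says that, given a nearly full model, the data look like independent samples from its own predictor.

**Lemma B.1.** *Let $W$ be any $B$-bit random variable given which the facts are exchangeable, and suppose it has deficit $\delta<\infty$. Then*
$$H(W\mid X)\le\delta Nb,\qquad \mathbb E\,\mathrm{KL}(P_{X_1\mid W}\,\|\,q_W)\le\delta b. \tag{B.1}$$
*Suppose further that $W$ is a checkpoint. Let $U$ be the set of indices not shown during a fixed set of rounds, and let $\gamma=\Pr[1\in U]$. Let $V$ be a function of $(W,S,X_{U^c})$. Then, with all laws conditioned on $1\in U$,*
$$\mathrm{KL}\big(\mathrm{law}(W,V,X_1)\,\big\|\,\mathrm{law}(W,V)\otimes q_W\big)\le\delta b/\gamma. \tag{B.2}$$

*Proof.* Since $S$ is independent of $X$,
$$\mathbb E\,\mathrm{KL}(P_{X\mid W,S}\|\mu^{\otimes N})=I(X;W\mid S)\le Nb-H(W\mid X,S).$$
Subtracting $\mathbb E\sum_i\ln L_W(X_i)$ gives
$$\mathbb E\,\mathrm{KL}(P_{X\mid W,S}\|q_W^{\otimes N})+H(W\mid X,S)\le\delta Nb. \tag{B.3}$$
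The same calculation holds with $S$ omitted. That version and superadditivity give (B.1).

For (B.2), apply the chain rule in (B.3), revealing $X_{U^c}$ first. Drop its nonnegative contribution, and apply superadditivity to $X_U$. This gives
$$\mathbb E\sum_{i\in U}\mathrm{KL}(P_{X_i\mid W,S,X_{U^c}}\|q_W)\le\delta Nb .$$
By exchangeability, the left side is $N\gamma$ times the expected term for $i=1$ given $1\in U$. By convexity, coarsening the conditioning from $(W,S,X_{U^c})$ to $(W,V)$ can only decrease that term. ∎

## B.1 Two Consequences

The first consequence is that the next checkpoint reveals little more about a typical fact.

**Lemma B.2.** *Let $W=W_t$ and $W'=W_{t+1}$. Put $P=\mathrm{law}(W,W',X_1)$ and $Q=\mathrm{law}(W,W')\otimes q_{t,W}$. Then*
$$h^2(P,Q)\le25(\delta_t+\delta_{t+1})b.$$

*Proof.* Let $U$ be the set of indices not shown in round $t+1$, so $\gamma=1/e$. Define $P^0$ and $Q^0$ like $P$ and $Q$, but conditionally on $1\in U$. The state $W'$ is a function of $(W,S,X_{U^c})$, so (B.2) gives $h^2(P^0,Q^0)\le e\delta_tb$.

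The indicators $Z_i=\mathbf 1[i\in U]$ are independent of each other and of $(W,X)$. Therefore, by (B.1),
$$N\,I(Z_1;W,W',X_1)\le I(Z;W,W',X)=I(Z;W'\mid W,X)\le H(W'\mid X)\le\delta_{t+1}Nb.$$
Since $I(Z_1;W,W',X_1)\ge\gamma\,\mathrm{KL}(P^0\|P)$, we get $h^2(P^0,P)\le e\delta_{t+1}b$. Data processing gives $h(Q^0,Q)\le h(P^0,P)$. The claim follows from the triangle inequality and $9e<25$. ∎

The second consequence is that the predictor must move in order to absorb unseen facts. Comparing the states before and after late arrivals is also the starting point of [8, 9]. Here it is essential that only $\delta_u$, and not $\delta_t$, is multiplied by $e^t$.

**Lemma B.3.** *For $t\le u$, let $m(t,u)=\mathbb E\,h^2(q_{t,W_t},q_{u,W_u})/b$. Then*
$$m(t,u)+\delta_t+e^t(\delta_u+1/B)\ge c/v.$$

*Proof.* We may assume both deficits are finite. Write $q=q_{t,W_t}$ and $q'=q_{u,W_u}$. We bound $\mathbb Eh^2(\mu,q)$ from both sides.

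**Upper bound.** Let $U$ be the set of indices not shown in rounds $1,\dots,t$, so $\gamma=e^{-t}$. A superscript $0$ denotes conditioning on $1\in U$. The state $W_t$ is a function of $(S,X_{U^c})$. Apply (B.2) with $W=W_u$ and $V=W_t$, and then replace $q'$ by $q$ using the triangle inequality:
$$h^2\big(\mathrm{law}^0(W_t,W_u,X_1),\ \mathrm{law}^0(W_t,W_u)\otimes q\big)\le2\delta_ub/\gamma+2\,\mathbb E^0h^2(q,q').$$
Now discard the coordinate $W_u$. Given $1\in U$, the fact $X_1$ has law $\mu$ and is independent of $W_t$. Hence
$$\mathbb E^0h^2(\mu,q)\le2\delta_ub/\gamma+2\,\mathbb E^0h^2(q,q'). \tag{B.4}$$

To remove the conditioning, let $F\in[0,2]$ be any function of $(W_t,W_u)$. Exchangeability gives $\mathbb E^0F=\mathbb E[F|U|]/(\gamma N)$. The variable $|U|/(\gamma N)$ has mean 1 and variance at most $1/(\gamma N)$. By Cauchy–Schwarz,
$$|\mathbb E^0F-\mathbb EF|\le\sqrt{\frac{2\,\mathbb EF}{\gamma N}}\le\frac{\mathbb EF}{2}+\frac1{\gamma N}.$$
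Apply this to both expectations in (B.4), and use $1/N=b/(B\ln2)$. We obtain
$$\mathbb Eh^2(\mu,q)\le Cb\,\big(m(t,u)+e^t(\delta_u+1/B)\big). \tag{B.5}$$

**Lower bound.** Let $\lambda=1/v$. For $0\le x\le2^v$,
$$x^{1+\lambda}-1-(1+\lambda)(x-1)\le9(\sqrt x-1)^2 .$$
For $x\le4$, this holds because $x^\lambda\le1+\lambda(x-1)$ bounds the left side by $(x-1)^2$. For $x\ge4$, it holds because $x^\lambda\le2$ bounds the left side by $x$.

Let $L$ be the density of $q$. The Donsker–Varadhan inequality states that $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$. Apply it given $W_t$ with $f=\lambda\ln L$, and use (B.1), $\ln x\le x-1$ and $\int L\,d\mu=1$:
$$\lambda(1-\delta_t)b\le\delta_tb+\mathbb E\ln\!\int L^{1+\lambda}d\mu\le\delta_tb+9\,\mathbb Eh^2(\mu,q).$$
Together with (B.5), this proves the lemma. ∎

Taking $t=u=E$ and letting $B\to\infty$ proves Result 1(b).

## B.2 Warmup: The Data Fit in the Model

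*Proof of Theorem 3.2, second assertion.* Suppose $Nv\le B$. The expected loss per fact at checkpoint $r$ is $v\ln2-(1-\delta_r)b\le\delta_rb$.

Take $P$ and $Q$ from Lemma B.2 for rounds $r$ and $r+1$, and call the two predictors $q$ and $q'$. Let
$$F=\mathrm{TV}\big(q(\cdot\mid n),\,q'(\cdot\mid n)\big)\in[0,1].$$
For every $y$, comparison with the point mass at $y$ gives $F\le(1-q(y\mid n))+(1-q'(y\mid n))$. Since $1-x\le-\ln x$, it follows that $\mathbb E_PF\le(\delta_r+\delta_{r+1})b$.

Under $Q$, the name is uniform and independent of both states. Using $dQ\le2\,dP+2(\sqrt{dP}-\sqrt{dQ})^2$, we get
$$\mathbb E\,\mathrm{TV}(q,q')=\mathbb E_QF\le2\,\mathbb E_PF+2h^2(P,Q)\le52(\delta_r+\delta_{r+1})b.$$
The triangle inequality for TV now gives $m(t,u)\le208\sum_{r=t}^u\delta_r$. Apply Lemma B.3. ∎

## B.3 Main Proof

When $Nv>B$, even an optimal predictor is uncertain, and the warmup no longer applies. We show instead that a next checkpoint *resampled without looking at the data* is almost as good as the true one. By Lemma B.1, such a good state can contain little randomness beyond the data.

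*Proof of Theorem 3.1.* Fix any $\delta\in(0,1/2]$ with $\delta\ge\delta_t+\delta_{t+1}$. If there is none, the claim follows from $H(W_{t+1})\le B\ln2$. Write $W=W_t$ and $W'=W_{t+1}$.

**Smoothing.** At both checkpoints, replace the density $L$ by $(1-\delta)L+\delta$. This leaves the states unchanged. By concavity of the logarithm, each deficit increases by at most $\delta$. The new deficits are nonnegative by (B.1), and they sum to at most $3\delta$. From now on, $L_W$ and $L'_{W'}$ denote the new densities, which lie in $[\delta,2^v]$. Define
$$\psi(w,w',x)=\ln\frac{L'_{w'}(x)}{L_w(x)},\qquad M=2+\ln\frac{2^v}{\delta},\qquad\eta^2=75\,\delta b .$$
Then $2+|\psi|\le M$.

**Resampling.** Draw $W''$ from the conditional law of $W'$ given $W$, independently of everything else given $W$. Let $R=\mathrm{law}(W,W'',X_1)$. Let $P$ and $Q$ be as in Lemma B.2 for the new predictors. That lemma gives $h(P,Q)\le\eta$. Also, $R=\mathrm{law}(W,W')\otimes P_{X_1\mid W}$, so (B.1) gives $h(R,Q)\le\eta$.

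Put $\nu^2=\mathbb E_Q\psi^2$. For $G\in\{P,R\}$, write
$$dG-dQ=2\sqrt{dQ}\,(\sqrt{dG}-\sqrt{dQ})+(\sqrt{dG}-\sqrt{dQ})^2.$$
By Cauchy–Schwarz,
$$|\mathbb E_G\psi-\mathbb E_Q\psi|\le2\eta\nu+M\eta^2. \tag{B.6}$$

**Bounding $\nu$.** We have $\mathbb E_Qe^\psi=1$. The elementary inequality $e^x-1-x\ge x^2/(2+|x|)$ therefore gives $-\mathbb E_Q\psi\ge\nu^2/M$. On the other hand, $\mathbb E_P\psi$ is the change in knowledge per fact, in nats, so $\mathbb E_P\psi\ge-3\delta b\ge-\eta^2$. With (B.6) for $G=P$, this yields
$$\nu^2/M\le2\eta\nu+2M\eta^2,\qquad\text{and hence}\qquad\nu\le3M\eta .$$
Using (B.6) for both $P$ and $R$,
$$\mathbb E_R\psi\ge\mathbb E_P\psi-14M\eta^2\ge-15M\eta^2.$$

**Counting entropy.** It follows that
$$\mathbb E\ln L'_{W''}(X_1)=\mathbb E\ln L_W(X_1)+\mathbb E_R\psi\ge(1-CM\delta)\,b .$$
So $W''$, read with the predictor $L'$, is a $B$-bit state of deficit at most $CM\delta$. The facts are exchangeable given $W''$. By (B.1),
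$$H(W'\mid W)=H(W''\mid W)=H(W''\mid W,X)\le H(W''\mid X)\le CM\delta\,Nb.$$
Finally, $M\delta\le3v\,g(\delta)$ and $Nb=B\ln2$. Let $\delta$ decrease to $\delta_t+\delta_{t+1}$, and use subadditivity of $g$. ∎

*Proof of Theorem 3.2, first assertion.* We may assume $\delta_t,\delta_u\le1$, since otherwise (3.1) is immediate. Put $\varepsilon=H(W_u\mid W_t)/(Nb)$. By the chain rule and Theorem 3.1,
$$\varepsilon\le\frac1{Nb}\sum_{r=t}^{u-1}H(W_{r+1}\mid W_r)\le Cv\sum_{r=t}^ug(\delta_r).$$
Let $\pi=P_{X_1\mid W_t,W_u}$. By independence of the facts and exchangeability,
$$\mathbb E\,\mathrm{KL}(\pi\|\mu)=I(X_1;W_t,W_u)\le H(W_t,W_u)/N\le(1+\varepsilon)b.$$
For $r\in\{t,u\}$, subtracting the knowledge per fact $(1-\delta_r)b$ gives
$$\mathbb E\,\mathrm{KL}(\pi\|q_{r,W_r})\le(\varepsilon+\delta_r)b.$$
By $h^2\le\mathrm{KL}$ and the triangle inequality through $\pi$,
$$m(t,u)\le4\varepsilon+2\delta_t+2\delta_u.$$
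Substituting this into Lemma B.3 and using $\delta_t\le g(\delta_t)$ proves (3.1). ∎
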